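# Sharp Limits on the Bias of Inference Aided Rewards in Crowdsourcing with Weak Workers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The crowdsourcing mechanism of Hu, Liang, Liu and Zhang learns its payments from an inferred label accuracy. It uses Gibbs sampling because likelihood-based methods over-estimate this accuracy when labels are poor. We determine how much of the bias this approach can remove. In our setting, $N$ workers label all of $M$ balanced binary tasks, with $M^{1/3+\omega}\le N=o(M)$. Each worker beats chance by $O((NM)^{-1/4})$, and the sampler is fully burnt in. In units of $(N/M)^{1/4}/\sqrt{2\pi}$, the worst limiting bias over crowds above the spectral threshold is $\sqrt2$ for maximum likelihood and $1$ for the Bayesian algorithm. No choice of the number of samples lowers the latter. Optimally strengthening the prior, with $O(\sqrt{NM})$ pseudo-counts and fixed asymmetry, leaves exactly $(\sqrt2-1)/2$ for the posterior mean. On the scale of squared advantage over chance, Bayesian inference removes exactly half of the bias on these crowds, and this yields a corrected estimate with error of lower order. The same crowds show that the mechanism's stated scaling factor for incentive compatibility can be too small by an arbitrarily large factor.

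## 1 Introduction

A data requester without ground truth cannot observe the accuracy of the labels she buys. To learn a payment policy, she must infer this accuracy from the labels themselves. Random errors in the inferred reward average out over time, but systematic errors do not.

Hu, Liang, Liu and Zhang [7] identify this problem. They observe that EM and variational inference heavily over-estimate accuracy on low-quality labels, and they propose a Gibbs sampler with Dirichlet priors instead. Their experiments show a much smaller bias. They also state convergence and incentive compatibility (IC) guarantees for crowds whose accuracies satisfy $\prod_i(2\mathbb P_i)^2\ge M$. This leaves open how much bias remains, and whether more samples or better priors can eliminate it.

In this paper, we answer these questions for large crowds of weak workers that satisfy the same condition. The idea is as follows. On such crowds, maximum likelihood fits the top eigenvector of the workers' agreement matrix, and noise misleads it in two ways. It inflates the fitted skills, and it rotates them away from the true skills. On a suitable scale, the two effects are equal. Posterior averaging undoes the inflation, but it cannot undo the rotation, which all samples share.

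Under the assumptions of Section 3, we make four contributions. (1) Above the spectral threshold, we derive the exact limits of the reported and the actual accuracy for both methods. On pure noise, we confirm that the posterior mean has no leading-order bias while maximum likelihood does. (2) We prove sharp lower bounds on what the number of samples and the strength of the prior can each achieve. (3) We give a corrected estimate that removes the leading bias. (4) We prove a lower bound on the scaling factor needed for one step IC.

## 2 Related Work

Our analysis draws on three lines of work.

*Inference in Crowdsourcing:* The worker model is the one-coin version of Dawid and Skene's [5], and Beta priors on accuracies appear in [9]. Schmidt and Zdeborová [12] connect crowds of weak workers to rank-one matrix estimation and locate the spectral threshold. They take $M$ proportional to $N$ and analyze inference under the true prior. Singer et al. [13] show that the ideal Bayesian vote is calibrated, and find empirically that the aggregators in common use are not. The fourth-root scale is known from weakly separated Gaussian mixtures [15].

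*Spiked Random Matrices:* The limits of the top eigenvalue and eigenvector are classical [1, 2], as is estimating the eigenvector's overlap from the eigenvalue [10]. Our probabilistic input is the isotropic law of Bloemendal et al. [3].

*Mismatched Bayesian Inference:* The closest mathematical work is by Pourkamali and Macris [11]. They study a rank-one matrix in Gaussian noise under a Gaussian prior of the wrong variance. They compute the free energy and, under a convergence assumption, the mean squared error. Guionnet et al. [6] treat general priors with conditionally independent matrix entries. Condensation on the top eigenvector goes back to the spherical spin glass [8].

Our limiting posterior agrees with the formulas of [11], but those results do not apply to the crowdsourcing likelihood. That likelihood is not rotation invariant, and it has long flat ridges on which a single worker is declared an expert. Reducing it to a matrix model and excluding these ridges is our main technical work. To our knowledge, the resulting bias law, the tuning bound and the incentive bound are new.

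## 3 Problem Formulation

We consider one step of the mechanism in [7]. The true labels $\mathcal L(1),\dots,\mathcal L(M)$ are independent and uniform on $\{-1,+1\}$. Each worker $i\in\{1,\dots,N\}$ labels every task. Her label $x_{ij}$ is correct with probability $\mathbb P_i=(1+\theta_i^*)/2$, independently of everything else.

The class distribution $\boldsymbol\tau$ is also estimated. We treat it as an extra worker with $x_{0j}=1$ and skill $\theta_0=2\tau_{+1}-1$, so $\theta_0^*=0$. Let $n=N+1$, and let $X$ be the $n\times M$ label matrix with columns $x_j$. We write $|\cdot|$ and $|\cdot|_4$ for the $\ell_2$ and $\ell_4$ norms. Up to a constant, the log-likelihood of $\theta\in[-1,1]^n$ is

$$
\ell(\theta)=\sum_{j=1}^M\log\frac{\prod_i(1+\theta_ix_{ij})+\prod_i(1-\theta_ix_{ij})}{2}.
$$

**Estimates.** Let $\hat\theta$ be any global maximizer of $\ell$ with $\sum_{i\ge1}\hat\theta_i\ge0$. This is the estimate that EM aims to compute.

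The Bayesian algorithm uses independent priors $\mathbb P_i\sim\mathrm{Beta}(\beta+h,\beta)$ and $\tau_{+1}\sim\mathrm{Beta}(\beta,\beta)$, with $\beta\ge1$ and fixed $h>0$. The formulas in Appendices B and F of [7] correspond to $\beta=h=1$. From samples $\mathcal L^{(1)},\dots,\mathcal L^{(W)}$ of the true labels, it computes

$$
\tilde\theta=\frac1W\sum_{s=1}^W\mathbb E[\theta\mid X,\mathcal L^{(s)}].
$$

As in the analysis of [7], we assume that each sample has the posterior distribution. The samples may be dependent. For the Gibbs sampler, $\tilde\theta$ tends to the posterior mean $\bar\theta=\mathbb E[\theta\mid X]$ as $W\to\infty$.

**Accuracy.** An estimate $\theta$ gives weights $w_i=\operatorname{artanh}\theta_i$ and log-odds $2\,w\cdot x_j$ for task $j$. The reported accuracy (Eqn. (6) of [7]) and the actual accuracy are

$$
\tilde A(\theta)=\frac12+\frac1{2M}\sum_j|\tanh(w\cdot x_j)|,\qquad
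A(\theta)=\frac12+\frac1{2M}\sum_j\mathcal L(j)\operatorname{sign}(w\cdot x_j),
$$

where a tie counts as half correct. We normalize both as

$$
\delta=(n/M)^{1/4},\qquad
\mathsf{rep}=\frac{\sqrt{2\pi}}{\delta}\Big(\tilde A-\frac12\Big),\qquad
\mathsf{act}=\frac{\sqrt{2\pi}}{\delta}\Big(A-\frac12\Big).
$$

**Assumptions.** Throughout, $N\to\infty$ and the following hold.

- **(A1)** $M^{1/3+\omega}\le N=o(M)$ for some fixed $\omega>0$.
- **(A2)** The vector $g=\theta^*/\delta$ satisfies $0\le g_i\le C/\sqrt n$ and $|g|^2\to\sigma$.
- **(A3)** $2\beta/\sqrt{nM}\to\kappa\in[0,\infty)$.

We call $\sigma$ the *crowd strength*, $\sigma=1$ the *spectral threshold*, and $\kappa$ the *prior strength*. Every fixed $\beta$, including that of [7], has $\kappa=0$.

By (A1), $\delta\to0$ and $\delta\sqrt n$ grows at least as a power of $n$. If $\sigma>0$, then $\sum_i\theta_i^*\ge|\theta^*|^2/\max_i\theta_i^*\ge c\,\delta\sqrt n\gg\log M$. These crowds therefore satisfy $\prod_i(2\mathbb P_i)^2\ge M$, and none of their workers is deceitful.

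We say that a statement holds *whp* if, for each fixed tolerance on its $o(1)$ terms, it fails with probability $O(n^{-2})$. Constants $c,C>0$ may change from line to line.

## 4 The Bias of Inferred Accuracy

### 4.1 Exact Limits

Define

$$
Y=\frac{XX^{\mathsf T}-MI}{\sqrt{nM}},\qquad H(v)=\frac12v^{\mathsf T}Yv-\frac14\big(|v|^4-|v|_4^4\big).
$$

Let $\theta^\circ$ be $\theta$ with one coordinate of largest modulus set to zero. The quantity $d(\theta)=|\theta^\circ|\min(|\theta|,1)$ measures how far $\theta$ is from having at most one informative worker.

**Lemma 1.** *Whp:*

*(a) $\ell(\theta)\le n\,(C-d(\theta)/\delta^2)$ for all $\theta\in[-1,1]^n$.*

*(b) For each fixed $K$, $\ell(\theta)/n=H(\theta/\delta)+o(1)$ uniformly on $\{d(\theta)\le K\delta^2\}$.*

Appendix B gives the proof. The term $|v|_4^4$ rewards estimates that concentrate on a few workers. The next lemma shows that this reward never outweighs its cost.

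Put $\bar\sigma=\max(\sigma,1)$, $\lambda=\bar\sigma+1/\bar\sigma$ and $q=(\bar\sigma-\kappa)_+$. Let $\xi$ be a unit top eigenvector of $Y$ with $\langle\xi,g\rangle\ge0$, and let $\Pi$ be the posterior law of $v=\theta/\delta$.

**Lemma 2.** *Whp:*

*(a) The vector $\hat v=\hat\theta/\delta$ satisfies $|\hat v|_4\to0$, $|\hat v|^2\to\lambda$ and $\hat v^{\mathsf T}(\lambda-Y)\hat v\to0$.*

*(b) For a constant $R$, we have $\mathbb E_\Pi(|v|-R)_+\to0$, $\mathbb E_\Pi|v|_4\to0$ and $|\mathbb E_\Pi v|^2\le q+o(1)$.*

*(c) If $\sigma>\max(1,\kappa)$, then $\sup_{|f|=1}\mathbb E_\Pi|\langle f,v-\sqrt q\,\xi\rangle|\to0$.*

We prove this in Appendix C by comparing the posterior with a family of Gaussian measures. Our main result follows from it (Appendix D).

**Theorem 1 (Half-Bias Law).** *Assume (A1)–(A3). If $\sigma>\max(1,\kappa)$, the following limits hold whp.*

| Estimate | $\mathsf{rep}$ | $\mathsf{act}$ |
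|---|---|---|
| Maximum likelihood $\hat\theta$ | $\sqrt{\sigma+1/\sigma}$ | $\sqrt{\sigma-1/\sigma}$ |
| Posterior mean $\bar\theta$ | $\sqrt{\sigma-\kappa}$ | $\sqrt{\sigma-1/\sigma}$ |
| True skills $\theta^*$ | $\sqrt\sigma$ | $\sqrt\sigma$ |

*If $\sigma\le1$, then whp $\mathsf{rep}(\hat\theta)\to\sqrt2$, $\mathsf{act}(\hat\theta)\to0$ and $\mathsf{rep}(\bar\theta)\le1+o(1)$. If $\theta^*=0$, then $\mathsf{rep}(\bar\theta)$ and $\mathsf{act}(\bar\theta)$ tend to $0$ in probability.*

For a fixed prior and $\sigma>1$, the excess $\mathsf{rep}^2-\mathsf{act}^2$ thus tends to $2/\sigma$ for maximum likelihood and to $1/\sigma$ for Bayesian inference. The Bayesian algorithm reports the accuracy that it would achieve if it knew the true skills.

On pure noise its leading bias vanishes, in line with the experiments of [7]. Just above the threshold, however, it over-estimates by almost $\delta/\sqrt{2\pi}$. For scale, this leading term is about $0.126$ when $N/M=1/100$, although we give no explicit bound on the lower-order terms.

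The bias also persists when $N/M$ is a small constant. Fix the prior, $\sigma>1$ and $\varepsilon>0$, and take identical workers. Since Theorem 1 holds along every admissible sequence, there is a $K$ such that the table is accurate to $\varepsilon$ with probability at least $1-\varepsilon$ whenever $N\ge K$ and $KN\le M\le N^2$.

### 4.2 Limits of Tuning

By Theorem 1, the worst limiting bias of the posterior mean over crowds with $\sigma>\max(1,\kappa)$ is

$$
B(\kappa)=\sup_{\sigma>\max(1,\kappa)}\Big|\sqrt{\sigma-\kappa}-\sqrt{\sigma-1/\sigma}\Big|.
$$

Using $\sqrt x-\sqrt y\le\sqrt{x-y}$ for $x\ge y$ and letting $\sigma\downarrow1$, we get $B(0)=1$. The same argument gives $\sqrt2$ for maximum likelihood.

**Theorem 2 (Limits of Tuning).** *Assume (A1)–(A3).*

*(a) If $\kappa=0$ and $\sigma>1$, then for every choice of $W=W(N)\ge1$,*

$$
\mathsf{rep}(\tilde\theta)-\mathsf{act}(\tilde\theta)\ge\sqrt\sigma-\sqrt{\sigma-1/\sigma}-o(1)\quad\text{in probability.}
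$$

*(b) $\min_{\kappa\ge0}B(\kappa)=(\sqrt2-1)/2$, and the minimum is attained at $\kappa^*=(1+2\sqrt2)/4$.*

*Proof.* (a) Let $\tilde v=\tilde\theta/\delta$. Jensen's inequality gives $\mathbb E[\varphi(\tilde v)\mid X]\le\mathbb E_\Pi\varphi(v)$ for every convex $\varphi$. By Lemma 2, in probability, $\tilde v$ is bounded, $|\tilde v|_4\to0$, and $\langle f,\tilde v-\sqrt\sigma\xi\rangle\to0$ for $f\in\{\xi,g\}$.

Taking $f=\xi$ gives $|\tilde v|\ge\sqrt\sigma-o(1)$. Lemmas 3(c) and 5 in the appendix then give

$$
\mathsf{rep}(\tilde\theta)=|\tilde v|+o(1),\qquad
\mathsf{act}(\tilde\theta)=\frac{\sqrt\sigma}{|\tilde v|}\sqrt{\sigma-1/\sigma}+o(1),
$$

which proves (a).

(b) Let $\nu=(\sqrt2-1)/2$, so that $\kappa^*=1-\nu^2$. There are three cases for the lower bound.

- If $\kappa\le\kappa^*$, letting $\sigma\downarrow1$ gives $B(\kappa)\ge\sqrt{1-\kappa}\ge\nu$.
- If $\kappa^*<\kappa<1+\sqrt2$, taking $\sigma=1+\sqrt2$ gives $B(\kappa)\ge\sqrt2-(1+\sqrt2)/2=\nu$.
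- If $\kappa\ge1+\sqrt2$, letting $\sigma\downarrow\kappa$ gives $B(\kappa)\ge\sqrt2$.

For the upper bound, fix $\sigma>1$ and put $x=\sqrt{\sigma-\kappa^*}$. First, $x-\sqrt{\sigma-1/\sigma}\le\sqrt{(1/\sigma-\kappa^*)_+}\le\nu$. Second, substituting $\sigma=x^2+\kappa^*$ and expanding gives

$$
\sigma\big[(x+\nu)^2-(\sigma-1/\sigma)\big]=2\nu(x-1-\nu)^2(x+\nu)\ge0.
$$

Hence $\sqrt{\sigma-1/\sigma}-x\le\nu$. ∎

### 4.3 Removing the Bias

These lower bounds concern the algorithm. The labels contain enough information to do better.

**Theorem 3 (Correction).** *Assume (A1)–(A3) with $\kappa=0$, and let $\lambda_1$ be the top eigenvalue of $Y$. For every $\sigma\ge0$, both*

$$
\frac12+\sqrt{\Big[2\big(\tilde A(\bar\theta)-\tfrac12\big)^2-\big(\tilde A(\hat\theta)-\tfrac12\big)^2\Big]_+}
\qquad\text{and}\qquad
\frac12+\frac{\delta}{\sqrt{2\pi}}(\lambda_1^2-4)_+^{1/4}
$$

*equal $A(\hat\theta)+o(\delta)$ whp. If $\sigma>1$, they also equal $A(\bar\theta)+o(\delta)$.*

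*Proof.* For $\sigma>1$, use Theorem 1 and $2\sigma-(\sigma+1/\sigma)=\sigma-1/\sigma$. For $\sigma\le1$, Theorem 1 gives $2\,\mathsf{rep}(\bar\theta)^2-\mathsf{rep}(\hat\theta)^2\le o(1)$ and $\mathsf{act}(\hat\theta)\to0$. For the second estimate, $\lambda_1\to\lambda$ by Lemma 3, and $\sqrt{\lambda^2-4}=\bar\sigma-1/\bar\sigma$. ∎

## 5 Consequences for Incentive Compatibility

The mechanism of [7] pays $a\,[\mathsf{sc}_i(j)-\frac12]+b$ for a label, where $a>0$ is the scaling factor and $\mathsf{sc}_i(j)$ is the fraction of samples that agree with $x_{ij}$. High effort costs $c_H>0$ per task and gives accuracy $\mathbb P_H$. Low effort is free and gives accuracy $1/2$. Theorem 2 of [7] states that $a>c_H/(\mathbb P_H-\frac12)$ suffices for IC when $M$ is large and $(2\mathbb P_H)^{2N}\ge M$.

**Theorem 4 (Lower Bound for One Step IC).** *Assume (A1) and (A3). Let all workers have $2\mathbb P_H-1=\delta\sqrt{\sigma/N}$, with $\sigma>\max(1,\kappa)$. For any $W$, truthful reporting with high effort is an equilibrium only if*

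$$
a\ge\frac{1-o(1)}{\rho}\cdot\frac{c_H}{\mathbb P_H-\frac12},\qquad
\rho=\sqrt{(1-\kappa/\sigma)(1-1/\sigma^2)}.
$$

*Proof.* Let $m_i$ be the posterior mean of $M^{-1}\sum_jx_{ij}\mathcal L(j)$. Given $X$, worker $i$'s expected payment per task is $am_i/2+b$. By conjugacy, $\bar\theta_i=(Mm_i+h)/(M+2\beta+h)$.

Suppose that everyone works and reports truthfully, and put $t=2\mathbb P_H-1$. By symmetry among the workers, $\mathbb E\bar\theta_i=(t/\sigma)\,\mathbb E\langle g,\bar\theta/\delta\rangle$. By Lemmas 2(c) and 3(c), the inner product tends to $\sigma\rho$ whp. It is always $O(n)$, so its expectation has the same limit.

Since $\beta=o(M)$ and $1/M=o(t)$, we obtain $\mathbb Em_i=(\rho+o(1))t$. The utility per task is therefore $a(\rho+o(1))(\mathbb P_H-\frac12)+b-c_H$. In Appendix E, we show that switching to low effort earns at least $b$. Comparing the two utilities proves the claim. ∎

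As $\sigma\downarrow1$, the factor $1/\rho$ is unbounded. Hence the IC guarantee of [7] does not hold uniformly over the crowds that satisfy its hypothesis. The stronger prior of Theorem 2(b) weakens the incentives further. Our examples let $\mathbb P_H$ tend to $1/2$, so they do not contradict the guarantee for a fixed $\mathbb P_H$.

## 6 Conclusion

For large weak crowds above the spectral threshold, Bayesian inference with a fixed prior removes half of the bias of maximum likelihood on the squared scale. Changing the number of samples cannot improve on this, and tuning the prior strength improves only the constant. A simple correction removes the leading term.

Our analysis assumes balanced classes, complete task assignment and exact burn-in. For $0<\sigma\le1$, we have only an upper bound on the Bayesian report. Sparse assignments and general ratios $N/M$ remain open.

# Appendix

## A Spectrum of the Agreement Matrix

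Let $Z$ be the matrix with columns $Z_j=\mathcal L(j)x_j$. Its entries are independent signs with $\mathbb EZ_{ij}=\theta_i^*$. Replacing $X$ by $Z$ changes none of $\ell$, $Y$ and $\tilde A$.

Write $z_k=k+1/k$ and $\iota=(0,1,\dots,1)/\sqrt N$, and let $e_i$ be the coordinate vectors. For $k>1$, the semicircle law $\mu_{\rm sc}$ on $[-2,2]$ satisfies

$$
\int\frac{d\mu_{\rm sc}(x)}{z_k-x}=\frac1k,\qquad
\int\log(z_k-x)\,d\mu_{\rm sc}(x)=\log k+\frac1{2k^2}.\tag{1}
$$

We use the following consequence of [3, Theorems 2.5 and 2.10, Remarks 2.6 and 2.7]. It results from shifting the Marchenko–Pastur law there by $\sqrt{M/n}$, after which it tends to $\mu_{\rm sc}$.

**Isotropic law.** *Let $\Xi$ be an $n\times M$ matrix with independent, uniformly bounded entries of mean $0$ and variance $1$, where $n=o(M)$ and $M\le n^C$. Let $Y_0=(\Xi\Xi^{\mathsf T}-MI)/\sqrt{nM}$, and let $f,f'$ be deterministic vectors of bounded norm. For every fixed $D$, with probability $1-O(n^{-D})$, the extreme eigenvalues of $Y_0$ are $\pm2+o(1)$, its empirical spectral law tends to $\mu_{\rm sc}$, and*

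$$
f^{\mathsf T}(z_k-Y_0)^{-1}f'=\langle f,f'\rangle/k+o(1)
$$

*locally uniformly in $k>1$. The bounds do not depend on the choice of $f,f'$.*

**Lemma 3.** *Whp:*

*(a) $\|Y\|=O(1)$, the top two eigenvalues satisfy $\lambda_1\to\lambda$ and $\lambda_2\le2+o(1)$, and the empirical spectral law of $Y$ tends to $\mu_{\rm sc}$.*

*(b) For fixed $k>\bar\sigma$, all entries of $(z_k-Y)^{-1}-I/k$ are uniformly $o(1)$. Also $\max_i|Ye_i|^2\to1$.*

*(c) If $\sigma>1$, then $\langle\xi,g\rangle^2\to\sigma-1/\sigma$ and $\langle\xi,\iota\rangle\ge c$.*

*(d) If $\sigma\le1$, any unit vectors $f$ with $f^{\mathsf T}Yf\to2$ satisfy $\langle f,g\rangle\to0$.*

*Proof.* Write $Z=\theta^*\mathbf 1^{\mathsf T}+V\Xi$, where $V=\operatorname{diag}(\sqrt{1-\theta_i^{*2}})=I+o(1)$. Then

$$
Y=VY_0V+gg^{\mathsf T}-\operatorname{diag}(g_i^2)+\frac{\theta^*(V\Xi\mathbf 1)^{\mathsf T}+(V\Xi\mathbf 1)\theta^{*\mathsf T}}{\sqrt{nM}}.
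$$

The coordinates of $\Xi\mathbf 1/\sqrt M$ are independent and sub-Gaussian with variance $1$, so $|\Xi\mathbf 1|^2\le2nM$ whp. Thus $Y=Y_0+gg^{\mathsf T}+o(1)$ in operator norm.

(a) Put $G_k=(z_k-Y_0)^{-1}$. A point $z_k$ above the spectrum of $Y_0$ is an eigenvalue of $Y_0+gg^{\mathsf T}$ exactly when $g^{\mathsf T}G_kg=1$. This quantity decreases in $k$ and tends to $\sigma/k$. Together with interlacing, this proves (a).

(b) For $k>\bar\sigma$, the Sherman–Morrison formula gives

$$
f^{\mathsf T}(z_k-Y)^{-1}f'=\frac{\langle f,f'\rangle}{k}+\frac{\langle f,g\rangle\langle g,f'\rangle}{k(k-\sigma)}+o(1).\tag{2}
$$

A union bound over pairs of coordinate vectors proves the first claim. Since $Y_{ii}=0$, we have $(z_k-Y)^{-1}_{ii}=z_k^{-1}+|Ye_i|^2z_k^{-3}+O(z_k^{-4})$. Comparing with $1/k=z_k^{-1}+z_k^{-3}+O(z_k^{-5})$ for large fixed $k$ proves the second.

(c) By the spectral gap, $\xi=G_kg/|G_kg|+o(1)$ for some $k\to\sigma$. The function $z\mapsto g^{\mathsf T}(z-Y_0)^{-1}g$ is convex, so its derivative also converges locally uniformly. Hence $|G_kg|^2\to\sigma/(\sigma^2-1)$, which gives the first claim. Moreover,

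$$
\langle\xi,\iota\rangle=\langle\xi,g\rangle\langle g,\iota\rangle/\sigma+o(1),\qquad
\langle g,\iota\rangle\ge\frac{|g|^2}{\sqrt N\max_ig_i}\ge c.
$$

(d) By Cauchy–Schwarz and Eqn. (2), for every $k>1$,

$$
\langle f,g\rangle^2\le f^{\mathsf T}(z_k-Y)f\cdot g^{\mathsf T}(z_k-Y)^{-1}g\to\frac{(k-1)^2}{k}\cdot\frac{\sigma}{k-\sigma}\le k-1.
$$

Let $k\downarrow1$. ∎

In particular, $\|Z\|^2\le M(1+\delta^2\|Y\|)\le2M$ whp. We also have $\|\mathbb EZ_jZ_j^{\mathsf T}\|\le2$.

## B Proof for Lemma 1

### B.1 The Global Bound

By continuity, we may assume $\theta\in(-1,1)^n$. Let $w=\operatorname{artanh}\theta$ and $D=d(w)\ge d(\theta)$. With $\psi(s)=\log\cosh\sqrt s$,

$$
\ell(\theta)=\sum_j\psi\big((w\cdot x_j)^2\big)-M\sum_i\psi(w_i^2).
$$

The product formula for $\cosh$ gives

$$
\psi'(s)=\frac{\tanh\sqrt s}{2\sqrt s}=\sum_{l\ge1}\frac1{s+\pi^2(l-\frac12)^2},\qquad -\psi''(s)\ge c(1+s)^{-3/2}.
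$$

Thus $\psi$ is concave and, as $\psi(0)=0$, subadditive.

The average of $(w\cdot x_j)^2$ is $|w|^2+\delta^2w^{\mathsf T}Yw$. Since $Y$ has zero diagonal, $|w^{\mathsf T}Yw|\le3\|Y\||w||w^\circ|$. Bounding $\psi$ by its tangent at $|w|^2$ yields

$$
\ell(\theta)/M\le\psi(|w|^2)-\sum_i\psi(w_i^2)+C\delta^2D.
$$

Sort the $w_i^2$ in decreasing order, and let $s_1,s_2$ be the sums over the odd and even positions. Then $s_1\ge s_2\ge|w^\circ|^2/2$ and $s_1\ge|w|^2/2$. By subadditivity,

$$
\sum_i\psi(w_i^2)-\psi(|w|^2)\ge\psi(s_1)+\psi(s_2)-\psi(s_1+s_2)=\int_0^{s_1}\!\!\int_0^{s_2}-\psi''(s+t)\,dt\,ds.
$$

If $s_2\le1$, this is at least $cs_2\min(s_1,1)\ge cD^2$. If $s_2>1$, restricting to $[0,s_2]^2$ shows that it is at least $c\sqrt{s_2}\ge cD$.

Put $x=D/\delta^2$ and recall that $M\delta^4=n$. For small $\delta$, we conclude

$$
\ell(\theta)/n\le Cx-c\min(x^2,x/\delta^2)\le C'-x.\qquad∎
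$$

### B.2 The Quartic Approximation

Write $\theta=se_i+\theta^\circ$, where $i$ is the removed coordinate. Set $u=\operatorname{artanh}\theta^\circ$ and $\zeta_j=Z_{ij}(u\cdot Z_j)$. The condition $d(\theta)\le K\delta^2$ implies

$$
|u|=O(\delta),\qquad(|s|+|u|)\,|u|=O(\delta^2).\tag{3}
$$

Note that $s$ itself need not be small. Define

$$
r(s,\zeta)=s\zeta+\zeta^2/2-\log(\cosh\zeta+s\sinh\zeta).
$$

Task $j$ contributes $\log(\cosh\zeta_j+s\sinh\zeta_j)-\sum_l\log\cosh u_l$ to $\ell$. With $\theta'=se_i+u$, expanding $\log\cosh u_l$ gives

$$
\ell(\theta)=\frac{\sqrt{nM}}2\theta'^{\mathsf T}Y\theta'-\sum_jr(s,\zeta_j)+\frac M{12}|u|_4^4+O(n\delta^2).\tag{4}
$$

Let $T(t)=(s+\tanh t)/(1+s\tanh t)$. Then $T(0)=s$, $T'=1-T^2$ and $r(s,\zeta)=\int_0^\zeta(\zeta-t)T(t)^2dt$. It follows that $|T(t)|\le\min(1,|s|+|t|)$ and $|T(t)-s-t|\le|t|(|s|+|t|)^2$. Therefore

$$
0\le r\le\tfrac12\zeta^2\min\big(1,(|s|+|\zeta|)^2\big),\qquad|\partial_\zeta r|\le|\zeta|,\tag{5}
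$$

$$
r=\tfrac12s^2\zeta^2+\tfrac13s\zeta^3+\tfrac1{12}\zeta^4+O\big(|\zeta|^3(|s|+|\zeta|)^3\big).\tag{6}
$$

*Expectation.* The variable $\zeta=\zeta_j$ is sub-Gaussian, with $(\mathbb E|\zeta|^p)^{1/p}\le C\sqrt p\,|u|$. Since $|\theta^*|=O(\delta)$ and $Z_{ij}$ is independent of $u\cdot Z_j$,

$$
\mathbb E\zeta^2=|u|^2(1+O(\delta^2)),\qquad
\mathbb E\zeta^3=O(\delta|u|^3),\qquad
\mathbb E\zeta^4=3|u|^4-2|u|_4^4+O(\delta|u|^4).
$$

Eqns. (3) and (6) now give

$$
\mathbb Er-\tfrac1{12}|u|_4^4=\tfrac12s^2|u|^2+\tfrac14(|u|^4-|u|_4^4)+O(\delta^5)=\tfrac14(|\theta'|^4-|\theta'|_4^4)+O(\delta^5).\tag{7}
$$

*Concentration.* By Eqns. (3) and (5) and Cauchy–Schwarz, for integers $p\ge2$,

$$
\mathbb Er^p\le\mathbb E\big[\zeta^{2p}(|s|+|\zeta|)^4\big]\le Cp!\,(C\delta^2)^{p-2}\delta^8.
$$

Bernstein's inequality [4, Theorem 2.10] gives

$$
\Big|\sum_jr(s,\zeta_j)-M\,\mathbb Er\Big|\le C(\delta^4\sqrt{Mt}+\delta^2t)
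$$

with probability at least $1-2e^{-t}$. For $t=C'n\log(1/\delta)$, the right side is $o(n)$.

Take a net of the admissible triples $(i,s,u)$ with precision $e^{-n}$ in $s$ and $\delta^4$ in $u$. It has at most $\exp(Cn\log(1/\delta))$ points, so for large $C'$ the bound holds on the whole net whp.

By Eqn. (5), moving $u$ to its net point $u'$ changes the sum by at most $\|Z\|^2(|u|+|u'|)|u-u'|=O(n\delta)$. Next, $|\partial_sr|\le|\zeta|+e^{2|\zeta|}$ and $|\zeta|\le\sqrt n$, so moving $s$ changes the sum by at most $2Me^{2\sqrt n-n}=o(1)$. The same bounds hold for $M\,\mathbb Er$. The deviation is therefore uniformly $o(n)$.

Eqns. (4) and (7) give $\ell(\theta)=nH(\theta'/\delta)+o(n)$. Finally, replace $\theta'$ by $\theta$. The quadratic term changes by $O(\sqrt{nM}(|s|+|u|)|u|^3)=o(n)$. The quartic term $\frac M4\sum_{l\ne l'}\theta_l'^2\theta_{l'}'^2=O(n)$ changes by a factor $1+O(\delta^2)$. ∎

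## C Proof for Lemma 2

### C.1 Basic Lemmas

For $k>\bar\sigma$, let $\gamma_k$ be the centered Gaussian measure with covariance $(z_k-Y)^{-1}/n$. Completing the square gives, for any $\kappa\ge0$,

$$
H(v)-\frac\kappa2|v|^2=\frac{(z_k-\kappa)^2}4-\frac12v^{\mathsf T}(z_k-Y)v-\frac{(|v|^2-z_k+\kappa)^2}4+\frac{|v|_4^4}4.\tag{8}
$$

**Lemma 4.** *Fix $R$, $k>\bar\sigma$ and $\alpha>0$. Whp:*

*(a) $v^{\mathsf T}(z_k-Y)v\ge k|v|_4^2-o(1)$ for all $|v|\le R$.*

*(b) $\gamma_k(|v|\le R,\ |v|_4^2\ge\alpha)\le\exp(-n(k\alpha/2-o(1)))$.*

*Proof.* Fix $\varepsilon>0$ and let $S=\{i:|v_i|>\varepsilon\}$. Then $|S|\le R^2/\varepsilon^2$ and $|v_S|^2\ge|v|_4^2-\varepsilon R$. By Lemma 3(b), the $S\times S$ block of $(z_k-Y)^{-1}$ is $I/k+o(1)$, uniformly in $S$.

Minimizing the quadratic form over the coordinates outside $S$ gives $v^{\mathsf T}(z_k-Y)v\ge(k-o(1))|v_S|^2$. For (b), there are polynomially many possible sets $S$. For each of them, $v_S$ is a Gaussian vector of bounded dimension with covariance $(I/k+o(1))/n$, so a Gaussian tail bound and a union bound apply. Letting $\varepsilon\to0$ proves both parts. ∎

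Both sides of (a) are Lipschitz in $k$. Hence (a) holds uniformly for $k$ in compact subsets of $[\bar\sigma,\infty)$.

### C.2 Maximum Likelihood

We have $H(\sqrt\lambda\xi)\ge\lambda^2/4-o(1)$ and $\lambda^2/4\ge1$. By Lemma 1, $d(\hat\theta)\le K\delta^2$ for a constant $K$, and $v=\hat v$ satisfies

$$
H(v)\ge\lambda^2/4-o(1).\tag{9}
$$

Suppose that $|v|>R$, and let $v_i$ be its coordinate of largest modulus. Then $|v^\circ|\le K/R$, and Lemma 3(b) gives

$$
H(v)\le|v_i||v^\circ||Ye_i|-\tfrac12v_i^2|v^\circ|^2+\tfrac12\|Y\||v^\circ|^2\le\tfrac12+CK^2/R^2+o(1).
$$

For large $R$ this contradicts Eqn. (9), so $|v|\le R$.

Put $\alpha=|v|_4^2$ and $k=\max(\alpha,\bar\sigma)$. Eqn. (8) with $\kappa=0$ and Lemma 4(a) give

$$
H(v)\le\frac{(k-\alpha)^2}4+\frac12+\frac1{4k^2}+o(1).
$$

The main term equals $\lambda^2/4$ at $\alpha=0$ and strictly decreases in $\alpha$. Hence $\alpha\to0$. Eqn. (8) with $k=\bar\sigma$ and $\kappa=0$ then gives

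$$
\tfrac12v^{\mathsf T}(\lambda-Y)v+\tfrac14(|v|^2-\lambda)^2\le o(1).
$$

The first term is at least $-o(1)$, so both terms tend to zero. This proves (a). ∎

### C.3 The Posterior

With $\theta=\delta v$, the posterior density on the cube is proportional to

$$
p(v)=e^{\ell(\theta)}\prod_{i\ge0}(1-\theta_i^2)^{\beta-1}\prod_{i\ge1}(1+\theta_i)^h.
$$

Let $\mu(E)=(n/2\pi)^{n/2}\int_Ep(v)\,dv$. Call a set *negligible* if whp its posterior mass is at most $e^{-n^c}$ for some $c>0$. Since $|v|\le\sqrt n/\delta\le n$, negligible sets contribute $o(1)$ to the expectations in Lemma 2.

On any fixed ball, Lemma 1(b) and (A3) give $n^{-1}\log p(v)=H(v)-\kappa|v|^2/2+o(1)$. By Eqns. (1) and (8), for fixed $k>\bar\sigma$ and uniformly over subsets $E$ of the ball,

$$
\mu(E)=e^{n(F(k)+o(1))}\int_E\exp\Big(\frac n4\big[|v|_4^4-(|v|^2-z_k+\kappa)^2\big]\Big)d\gamma_k(v),\tag{10}
$$

where

$$
F(k)=\frac{(k-\kappa)^2}4+\frac12-\frac\kappa{2k}-\frac{\log k}2.
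$$

Put $k_0=\max(\bar\sigma,\kappa)$, so that $q=k_0-\kappa$. Write $v=v_\parallel\xi+v_\perp$ with $v_\perp\perp\xi$, and fix a small $\eta>0$.

**Step 1: the total mass.** Fix $k>k_0$ and a small $\varepsilon>0$. Under $\gamma_k$, the components $v_\parallel$ and $v_\perp$ are independent, and $|v_\perp|^2\to1/k$ in probability by Eqn. (1). The event $|v_\parallel^2-(k-\kappa)|\le\varepsilon$ has probability at least $\exp(-\frac n2[(z_k-\lambda)(k-\kappa)+o(1)])$.

Dropping $|v|_4^4\ge0$ in Eqn. (10), we get

$$
n^{-1}\log\mu(\mathbb R^n)\ge F(k)-\tfrac12(z_k-\lambda)(k-\kappa)-\varepsilon^2-o(1).
$$

The product vanishes at $k=k_0$. Letting $\varepsilon\to0$ and $k\downarrow k_0$ gives

$$
\mu(\mathbb R^n)\ge e^{n(F(k_0)-o(1))}.\tag{11}
$$

**Step 2: $\{|v|>R\}$ is negligible for large $R$.** For an integer $m\ge1$, consider the part of this set where $m-1\le d(\theta)/\delta^2<m$. There $|v^\circ|\le m/R$, and $p(v)\le2^{hn}e^{n(C-m+1)}$ by Lemma 1(a).

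The remaining coordinate has $n$ possible positions and a range of length $2/\delta\le n$. The unit ball in dimension $n-1$ has volume at most $(C/n)^{(n-1)/2}$. Thus

$$
\mu(|v|>R)\le C^nR^{-(n-1)}\sum_{m\ge1}(me^{1-m})^n\le3C^nR^{-(n-1)},
$$

with $C$ independent of $R$. The claim follows from Eqn. (11). From now on, we restrict to $|v|\le R$.

**Step 3: $\{|v|_4>\eta\}$ is negligible.** By Eqn. (10) and Lemma 4(b), the slab $\alpha\le|v|_4^2\le\alpha+\varepsilon$ has $\mu$-mass at most $\exp(n[\Phi(\alpha,k)+O(\varepsilon)+o(1)])$, where

$$
\Phi(\alpha,k)=F(k)+\frac{\alpha^2}4-\frac{k\alpha}2
=\frac{(k-\kappa-\alpha)^2}4-\frac{\kappa\alpha}2+\frac12-\frac\kappa{2k}-\frac{\log k}2.
$$

Take $k(\alpha)=\max(\bar\sigma,\kappa+\alpha)$, so that $\Phi(0,k(0))=F(k_0)$. The derivative of $\Phi(\alpha,k(\alpha))$ is $(\alpha-\bar\sigma)/2$ when $\kappa+\alpha<\bar\sigma$, and $-\kappa/2-\alpha/(2k(\alpha)^2)$ when $\kappa+\alpha>\bar\sigma$. Both are negative for $\alpha>0$.

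Cover $[\eta^2,R^2]$ by finitely many thin slabs, and in each use a $k$ slightly above $k(\alpha)$. Eqn. (11) proves the claim.

**Step 4: transferring Gaussian bounds.** Suppose that for some $c>0$ and every fixed $k\in(k_0,k_0+c)$, for large $n$,

$$
\int_Ee^{-n(|v|^2-z_k+\kappa)^2/4}\,d\gamma_k\le e^{-cn}.\tag{12}
$$

Then $E$ is negligible. Indeed, choose $k$ with $F(k)\le F(k_0)+c/4$, and use Step 3 to restrict to $|v|_4^4\le c$. Eqns. (10) and (11) bound the remaining posterior mass by $e^{-n(c/2-o(1))}$. We apply this three times, uniformly over unit vectors $f$.

(i) The set $\{\,||v|^2-q-1/k_0|>\eta\}$ satisfies Eqn. (12), because $z_{k_0}-\kappa=q+1/k_0$.

(ii) Consider $\{|v|^2-\langle f,v\rangle^2<1/k_0-\eta\}$. Under $\gamma_k$, the left side has the law of $n^{-1}\sum_l\mu_lG_l^2$. Here the $G_l$ are independent standard Gaussians, and the $\mu_l$ are the eigenvalues of $(z_k-Y)^{-1}$ compressed to $f^\perp$.

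These eigenvalues increase as $k$ decreases. It therefore suffices to bound the probability at one $k_1>k_0$ with $1/k_1>1/k_0-\eta/2$. There the $\mu_l$ are bounded and their average tends to $1/k_1$, so Bernstein's inequality gives Eqn. (12).

Together, (i) and (ii) show that $\{\langle f,v\rangle^2>q+2\eta\}$ is negligible. Taking $f$ in the direction of $\mathbb E_\Pi v$, and using Steps 2 and 3, proves part (b).

(iii) Now let $\sigma>\max(1,\kappa)$, so that $k_0=\sigma$ and $q>0$. On $\xi^\perp$, the eigenvalues of $(z_k-Y)^{-1}$ are bounded uniformly in $k>k_0$, and their average tends to $1/k<1/k_0$. Hence the sets $\{|v_\perp|^2>1/k_0+\eta\}$ and $\{|\langle f,v_\perp\rangle|>\eta\}$ satisfy Eqn. (12). With (i) and (ii), we obtain $|v_\parallel^2-q|\le2\eta$ outside a negligible set.

**Step 5: the sign.** The likelihood is even, so for $|v|\le R$,

$$
\frac{p(v)}{p(-v)}=\exp\Big(2h\sum_{i\ge1}\operatorname{artanh}\theta_i\Big)=\exp\big(2h\delta\sqrt N\langle\iota,v\rangle+O(\delta^3)\big).
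$$

Consider the set where $v_\parallel<0$, $|v_\parallel^2-q|\le2\eta$ and $|\langle\iota,v_\perp\rangle|\le\eta$. For small $\eta$, Lemma 3(c) gives $\langle\iota,v\rangle\le-c$ there. Comparing this set with its reflection bounds its posterior mass by $e^{-c\delta\sqrt n}$, so it is negligible by (A1).

Thus $\mathbb E_\Pi|v_\parallel-\sqrt q|\to0$ and $\sup_{|f|=1}\mathbb E_\Pi|\langle f,v_\perp\rangle|\to0$, which proves (c). ∎

## D Proof for Theorem 1

The next lemma is uniform in $v$, so it applies to estimates computed from the same labels.

**Lemma 5.** *Fix $R$ and $c>0$. Whp, for all $|v|\le R$,*

$$
\mathsf{rep}(\delta v)=|v|+o(1),\qquad\text{and}\qquad
\mathsf{act}(\delta v)=\frac{\langle g,v\rangle}{|v|}+o(1)\ \text{ if }|v|\ge c.
$$

*The errors tend to zero uniformly as $n\to\infty$ and $|v|_4\to0$.*

*Proof.* The weights are $w=\delta v'$ with $|v'-v|=O(\delta^2)$. Halfspaces in $\mathbb R^n$ have VC dimension $n+1$. By [14, Theorem 8.3.23] and the bounded differences inequality, whp their empirical frequencies under $Z_1,\dots,Z_M$ are all within $C\sqrt{n/M}=C\delta^2$ of their probabilities.

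For a unit vector $f$, integrate the tail of $|f\cdot Z_j|$ up to level $1/\delta$. Bound the remainder using the empirical and true second moments, which are at most $2$. This gives $M^{-1}\sum_j|f\cdot Z_j|=\mathbb E|f\cdot Z_1|+O(\delta)$ uniformly in $f$.

Since $|\tanh t-t|\le t^2$, we get $\tilde A-\frac12=\frac\delta2\mathbb E|v'\cdot Z_1|+O(\delta^2)$. The sum $v'\cdot Z_1$ has mean $O(\delta)$ and vanishing coefficients. By the central limit theorem and its bounded second moment, $\mathbb E|v'\cdot Z_1|=\sqrt{2/\pi}\,|v|+o(1)$. This proves the first claim.

For the second, put $f=v'/|v'|$ and $\varphi(x)=\operatorname{sign}(f\cdot x)$. The halfspace bound gives $A-\frac12=\frac12\mathbb E\varphi(Z_1)+O(\delta^2)$. Since $\varphi$ is odd, its Fourier expansion on the cube gives

$$
\mathbb E\varphi(Z_1)=\sum_{|S|\text{ odd}}\hat\varphi(S)\prod_{i\in S}\theta_i^*.
$$

By Parseval and Cauchy–Schwarz, the terms with $|S|\ge3$ contribute at most $(\sum_{l\ge3}|\theta^*|^{2l}/l!)^{1/2}=O(\delta^3)$. The terms with $|S|=1$ sum to $\delta\,\mathbb E[\operatorname{sign}(f\cdot\epsilon)(g\cdot\epsilon)]$, where $\epsilon$ is a uniform sign vector.

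All entries of $f$ and $g$ tend to zero. By the bivariate central limit theorem and uniform integrability, this expectation is $\sqrt{2/\pi}\langle f,g\rangle+o(1)$. ∎

**Main proof.** Let $\sigma>\max(1,\kappa)$. Lemma 2(a) and the spectral gap give $\hat v=\pm\sqrt\lambda\xi+o(1)$. Our sign convention selects the plus sign, since $\langle\xi,\iota\rangle\ge c$. Lemma 2(b,c) gives $\bar\theta/\delta=\sqrt{\sigma-\kappa}\,\xi+o(1)$ and $|\bar\theta/\delta|_4\to0$. The table follows from Lemmas 3(c) and 5, with $v=g$ for the last row.

For $\sigma\le1$, the claims follow from Lemmas 2(a,b), 3(d) and 5.

Finally, let $\theta^*=0$. The true labels are independent of $X$, so $A(\bar\theta)-\frac12=O_{\mathbb P}(M^{-1/2})$, and $M^{-1/2}=o(\delta)$.

Let $\Pi'$ be the posterior conditioned on $|v|\le R$. Let $\Pi_0$ be the same measure with each prior factor $(1+\theta_i)^h$ replaced by $(1-\theta_i^2)^{h/2}$. Then $\Pi_0$ is even, and $d\Pi'/d\Pi_0\propto e^{hU}$ with $U=\sum_{i\ge1}\operatorname{artanh}\theta_i$.

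Negating row $i\ge1$ of $X$ preserves the law of $X$ and negates $\theta_i$ under $\Pi_0$. After averaging over $X$, the signs of $\theta_1,\dots,\theta_N$ are therefore independent and uniform given their moduli. Hence

$$
1\le\mathbb E\,\mathbb E_{\Pi_0}e^{tU}\le e^{Ct^2\delta^2}\quad\text{for all }t,
$$

and so $\mathbb E\,\mathbb E_{\Pi_0}(e^{hU}-1)^2\to0$.

The total variation distance between $\Pi'$ and $\Pi_0$ thus tends to zero in probability. Since $\Pi_0$ has mean zero and $\{|v|>R\}$ is negligible, $\bar\theta/\delta\to0$. Lemma 5 gives $\mathsf{rep}(\bar\theta)\to0$. ∎

## E Utility of a Low-Effort Worker

**Lemma 6.** *If worker $i$ exerts low effort on all tasks, then $\mathbb Em_i\ge0$. Her expected utility per task is therefore at least $b$.*

*Proof.* Condition on the other workers' labels. Her own row $x\in\{-1,+1\}^M$ is uniform. For a candidate labeling $L$, put $m(L)=x\cdot L/M$. The posterior of $L$ is proportional to $\pi(L)\varphi(m(L))$, where $\pi$ does not depend on $x$ and

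$$
\varphi(m)=\Gamma\big(\beta+h+\tfrac M2(1+m)\big)\,\Gamma\big(\beta+\tfrac M2(1-m)\big).
$$

By log-convexity of $\Gamma$, the ratio $\varphi(m)/\varphi(-m)$ increases in $m$.

For the row $x$, the value of $m_i$ is the mean of $m$ under the law proportional to $\pi\,\varphi(m)$. For the row $-x$, it is minus the mean of $m$ under the law proportional to $\pi\,\varphi(-m)$. The first law reweights the second by an increasing function of $m$, so its mean is at least as large. The values of $m_i$ for $x$ and $-x$ therefore have a nonnegative sum. Averaging over $x$ completes the proof. ∎
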